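# How Hard Is It to Reach the Pareto Front in Stochastic Multi-objective Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work concludes that multi-objective bandits are no harder than single-objective bandits in terms of Pareto regret. Pareto regret, however, can be negligible for an arm far from every Pareto-optimal arm. We determine the cost of reaching the front itself. With $K$ arms, $d$ objectives, horizon $T$ and $m=\min\{K,d\}$, the minimax cumulative distance to the Pareto front is $\tilde\Theta(\min\{T,\sqrt{mKT}\})$, and the gap-dependent rate is $\Theta(mK\log T/\Delta)$. The problem is thus as hard as a single-objective bandit with $mK$ arms. The upper bounds come from a new elimination policy based on randomly placed monotone cuts. We also resolve the role of max-min fairness. Up to logarithmic factors, we determine all jointly attainable worst-case values of Pareto regret, fairness regret and distance to the front. Each alone grows as $\sqrt T$, but the last two together cost $(mK)^{1/3}T^{2/3}$. Finally, merely being almost as good as some Pareto-optimal arm costs only logarithmic factors.

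## 1 Introduction

In a multi-objective multi-armed bandit (MO-MAB), each pull returns a $d$-dimensional reward, and the learner wants to play Pareto-optimal arms. The usual criterion is the Pareto regret of Drugan and Nowé [1]. It charges an arm the largest amount by which all of its objectives can be improved at once.

Xu and Klabjan [2] and Guan and Xu [3] asked whether additional objectives make learning harder, and found that they do not. In particular, [3] bounds Pareto regret by $O(K\log T/g^\dagger)$, where $g^\dagger$ is the largest objective-wise gap between the two best arms.

That work leaves two issues open. First, it observes that zero Pareto gap does not imply Pareto optimality. Excluding ties does not remove this difficulty: next to an arm with mean $(1,1)$, an arm with mean $(1-10^{-6},0)$ is almost free. Second, its experiments report max-min fairness alongside Pareto regret and detection of a Pareto-optimal arm. The authors suggest that fairness may be a new source of hardness and call for a formal study. We therefore ask:

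> *What does it cost to play arms that are close to the Pareto front, and can a policy do so while keeping both Pareto regret and fairness regret small?*

Our answer is that **reaching the Pareto front is polynomially harder than single-objective learning, and reaching it fairly is harder still**. The table lists the minimax rates, up to logarithmic factors and capped at $T$.

| Requirement on the arms played | Rate |
|---|---|
| Cannot be improved much in all objectives at once (known) | $\sqrt{KT}$ |
| Almost as good as some Pareto-optimal arm | $\sqrt{KT}$ |
| Close to some Pareto-optimal arm | $\sqrt{mKT}$ |
| Cannot be improved much in any objective without a loss in another | $\sqrt{mKT}$ |
| Close to some Pareto-optimal arm, and max-min fair | $(mK)^{1/3}T^{2/3}$ |

The main lower bound places the arms on a cycle. Each step gains about $\varepsilon$ in one objective and loses about $\varepsilon/m$ in the others, so a perturbation of order $\varepsilon/m$ moves the front by order $\varepsilon$.

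Estimating every arm to that precision would take $m^2K/\varepsilon^2$ pulls. Our policy saves a factor $m$. It repeatedly halves its candidate set with a monotone cut, and it needs high precision only for the few arms near a random threshold.

## 2 Problem Formulation

We use the model of [3]. Arm $a\in[K]$ has i.i.d. rewards in $[0,1]^d$ with mean $\mu_a$. Arms are independent, while the coordinates of one reward may be dependent. In round $t\le T$ the policy plays $A_t$ and observes its reward vector $X_t$. Let $N_a$ count the pulls of arm $a$. Throughout, $T\ge K\ge2$,
$$m=\min\{K,d\},\qquad \Lambda=2\log(2KdT^2),$$
$\|\cdot\|$ is the supremum norm, and $\operatorname{avg}(x)$ is the average of the coordinates of $x$. The constants $c_0,C_0>0$ and those in $O(\cdot)$ are absolute. A tilde hides powers of $\Lambda$.

### 2.1 Pareto Order and Four Gaps

Write $x\succeq y$ if $x^{(j)}\ge y^{(j)}$ for all $j$. Arm $b$ *dominates* $a$ if $\mu_b\succeq\mu_a$ and $\mu_b\ne\mu_a$. It does so *strictly* if it is larger in every coordinate. The Pareto set $A^\star$ consists of the undominated arms. Define

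$$
\begin{aligned}
\Delta_a^{\rm P}&=\max_{b}\min_j\big(\mu_b^{(j)}-\mu_a^{(j)}\big)&&\text{(Pareto gap [1])},\\
\Delta_a^{\rm A}&=\min_{b\in A^\star}\max_j\big(\mu_b^{(j)}-\mu_a^{(j)}\big)&&\text{(adjustment gap [4])},\\
\Delta_a^{\rm D}&=\min_{b\in A^\star}\|\mu_b-\mu_a\|&&\text{(distance to the front)},\\
\Delta_a^{\rm I}&=\max\{\|\mu_b-\mu_a\|:\mu_b\succeq\mu_a\}&&\text{(improvement gap)}.
\end{aligned}
$$

The improvement gap is the most one can gain in some objective while losing in none. Each gap defines a regret $R_T^{\rm X}=\sum_{t\le T}\Delta^{\rm X}_{A_t}$.

A *utility* is a nondecreasing function $u$ on $[0,1]^d$ that is 1-Lipschitz for $\|\cdot\|$. Its regret is
$$R_T^u=\sum_{t\le T}\big(\max_a u(\mu_a)-u(\mu_{A_t})\big).$$
The choice $u(x)=\min_jx^{(j)}$ gives the fairness regret of [3], and $u(x)=x^{(j)}$ gives marginal regret. For a fixed policy, $\bar R$ denotes the supremum of $\mathbb E R_T$ over all instances.

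### 2.2 Relations Between the Gaps

All four gaps equal the classical gap when the objectives are copies of one another. Any dependence on $d$ below therefore does not come from scaling.

**Proposition 1.** (a) We have $\Delta_a^{\rm P}\le\Delta_a^{\rm A}\le\Delta_a^{\rm D}\le\Delta_a^{\rm I}$. The last three vanish exactly on $A^\star$.

(b) The improvement gap is the smallest gap with the following two properties. It equals the classical gap when the means differ in only one objective. It does not decrease when another arm is improved or added.

The Pareto gap lacks the first property, since one constant objective makes it identically zero. We prove lower bounds for $\Delta^{\rm D}$ and matching upper bounds for $\Delta^{\rm I}$. By (b), the lower bounds apply to *every* regret notion with these two properties.

## 3 Methodology: Elimination by Random Monotone Cuts

The method uses two scores:
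$$g(v)=\min_jv^{(j)}+\operatorname{avg}(v),\qquad h(v)=\max_jv^{(j)}+g(v).$$
The score $h$ is odd. In any set of arms there is therefore a pivot $a$ such that fewer than half of the arms $b$ have $h(\mu_b-\mu_a)>0$. If some arm scores well above the pivot, a threshold between them removes half of the set. If none does, the arms for which $g(\mu_b-\mu_a)$ is not too negative admit no large improvement.

**Confidence boxes.** Let $\omega_a=\sqrt{\Lambda/N_a}$. For each $n\le N_a$, take the cube of side $\sqrt{\Lambda/n}$ centered at the average of the first $n$ rewards of $a$. Let $[L_a,U_a]$ be the intersection of these cubes with $[0,1]^d$. If a box ever becomes empty, the policy plays arm 1 from then on.

**Cuts.** A *cut* consists of a function $f$, a slope $\kappa$ and a threshold $\tau$. Every $f$ used below is 3-Lipschitz and satisfies
$$f(y)-f(x)\ge\kappa\|y-x\|/d\qquad\text{whenever } y\succeq x.\tag{1}$$
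Arm $b$ *passes* the cut if $f(L_b)\ge\tau$, *fails* it if $f(U_b)<\tau$, and *straddles* it otherwise. Passing and failing are permanent.

**Live arms.** The inputs are a utility $u$ and a tolerance $\rho\in(0,1]$. Let $\lambda=\max_c u(L_c)$, updated during Step 1 and frozen afterwards. Arm $b$ is *live* if

- it fails no installed cut,
- no arm $c$ has $L_c>U_b$ in every coordinate, and
- $u(U_b)\ge\lambda-2\rho$.

The set of live arms only shrinks. The policy uses three subroutines, in which $\theta$ is the current level.

- **Pull**$(b)$. Play $b$, then play the least-played live arm.
- **Settle** a cut. While some live arm $b$ straddles it and has $\omega_b>w:=\kappa\theta/(48m)$, call Pull$(b)$.
- **Cut**$(f,\kappa,I)$. Draw $\tau$ uniformly from the interval $I$ and settle $(f,\kappa,\tau)$. If $d>K$ and a live arm still straddles it, discard $\tau$ and repeat. Otherwise install the cut.

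**Algorithm 1 (Monotone-Cut Elimination).** Run the following until $T$ rounds have been played.

1. Play each arm once. While some live $b$ has $\omega_b>\rho$, call Pull$(b)$.
2. With $\theta=1$, call Cut$(u+\rho\operatorname{avg},\ \rho,\ [\lambda-\rho,\lambda])$. This is the *utility cut*, and it counts as part of level 1.
3. For each level $\theta=1,\frac12,\frac14,\dots$:
   - **(a)** While some live $b$ has $\omega_b>\theta$, call Pull$(b)$. Then settle every installed cut.
   - **(b)** Let $S$ be the set of live arms that pass all installed cuts.
   - **(c)** Choose $a\in S$ such that $h(L_b-L_a)>0$ for fewer than half of the $b\in S$. Store $x=L_a$.
   - **(d)** If $h(L_b-x)\le5\theta$ for all $b\in S$, call Cut$(g(\cdot-x),1,[-\theta,0])$ and end the level.
   - **(e)** Otherwise, if $|S|\le K/m$, call Pull$(b)$ while some live $b\in S$ has $\omega_b>\theta/d$. Set $y=\max_{b\in S}\operatorname{avg}(L_b)$, call Cut$(\operatorname{avg},1,[y-\theta/d,y])$, and end the level.
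   - **(f)** Otherwise call Cut$(h(\cdot-x),1,[4\theta,5\theta])$. Remove from $S$ the arms that do not pass it, and return to (c).

Step (e) requires $2\le|S|\le K/m$, so it occurs only when $m=d<K$.

**Remark (Comparison with existing algorithms).** Pareto UCB [1] tracks an optimistic Pareto set, and the policy of [3] certifies the winner of one objective. Algorithm 1 instead keeps a set that is closed under large improvements. Several of its ingredients are classical. Adding a multiple of the average is the device of augmented Tchebycheff scalarization [5], pivoting is as in Hoare's selection algorithm [6], and random thresholds are standard in metric decompositions [7].

## 4 Theoretical Analyses

All proofs are in Appendix A.3.

### 4.1 Lower Bound Analysis

A family of policies indexed by $T$ is *uniformly good* if $\mathbb ER_T^{\rm P}=o(T^\alpha)$ for every instance and every $\alpha>0$.

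**Theorem 2 (Lower bounds).**

(a) Every policy has $\bar R^{\rm D}\ge c_0\min\{T,\sqrt{mKT}\}$.

(b) For each $\Delta\in(0,1/48]$ there is an instance, with $\Delta^{\rm I}_a\ge\Delta$ for all dominated arms, on which every uniformly good family satisfies
$$\liminf_{T\to\infty}\frac{\mathbb ER_T^{\rm D}}{\log T}\ge c_0\frac{mK}{\Delta}.$$

(c) Let $K\ge3$ and $d\ge2$, and let $u(x)=\min_jx^{(j)}$ or $u(x)=x^{(1)}$. Every policy has
$$\bar R^{\rm D}\ge c_0\min\Big\{T,\ \frac{mKT^2}{(\bar R^u)^2}\Big\}.$$

(d) A policy that observes only $\langle p,X_t\rangle$, for a fixed probability vector $p$, has $\bar R^{\rm D}\ge c_0\min\{T,d\sqrt{KT}\}$.

In the instances used for (a)–(c), every dominated arm is strictly dominated. They therefore satisfy the marginal-Pareto consistency condition of [3], and the hardness is not caused by ties.

### 4.2 Upper Bound Analysis

**Theorem 3 (Finite-time bounds).** For every utility $u$, every $\rho\in(0,1]$ and every instance, Algorithm 1 satisfies
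$$\mathbb ER_T^{\rm P}\le C_0\sqrt{KT\Lambda},\qquad \mathbb ER_T^{u}\le C_0\big(\rho T+\sqrt{KT\Lambda}\big),$$
and, for all $\varepsilon\in(0,1]$,
$$\mathbb ER_T^{\rm I}\le C_0\Big(\varepsilon T+\frac{mK\Lambda}{\varepsilon}+\frac{mK\Lambda\log(2/\varepsilon)}{\rho^2}\Big).\tag{2}$$
The term $\varepsilon T$ may be dropped if $25\varepsilon<\Delta:=\min_{a\notin A^\star}\Delta_a^{\rm I}$. In particular, $\rho=1$ gives
$$\mathbb ER_T^{\rm I}=O\Big(\min\Big\{\sqrt{mKT\Lambda},\ \frac{mK\Lambda}{\Delta}\Big\}\Big).$$

The policy needs neither $\varepsilon$ nor $\Delta$. It matches Theorem 2(a) within a factor $O(\sqrt\Lambda)$ and Theorem 2(b) within an absolute constant.

**Remark (Comparison with scalarization).** The improvement gap is at most $d$ times the gap of the averaged objective. A minimax scalar policy run on the average therefore has $\bar R^{\rm I}=O(d\sqrt{KT})$, and by Theorem 2(d) no fixed linear scalarization does better. Theorem 3 replaces the factor $d$ by $\sqrt{\min\{K,d\}\,\Lambda}$.

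**Proof Intuition.** Three facts drive (2).

- By (1), an improvement of size $\theta$ raises every cut function by at least $\kappa\theta/d$. A cut settled to that precision cannot keep an arm and lose its improver. When $d>K$, a random threshold usually misses all arms by order $\kappa\theta/K$, so the cut can be settled exactly.
- An arm at distance $z$ from the threshold needs about $z^{-2}$ pulls. For the cuts made at level $\theta$, averaging over the threshold reduces the cost per arm from $m^2/\theta^2$ to $m/\theta^2$.
- The set $S$ halves at every pivot, so all cuts of a level together cost about as much as one.

**Corollary 4 (Attainable regret triples).** Let $K\ge3$, $d\ge2$ and $u(x)=\min_jx^{(j)}$. Up to logarithmic factors, numbers $P,U,F\le T$ are attainable by one policy as bounds on $\bar R^{\rm P},\bar R^u,\bar R^{\rm D}$ if and only if
$$P\gtrsim\sqrt{KT},\qquad U\gtrsim\sqrt{KT},\qquad F\gtrsim\min\Big\{T,\ \sqrt{mKT}+\frac{mKT^2}{U^2}\Big\}.$$
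The minimax value of $\max\{\bar R^u,\bar R^{\rm D}\}$ is $\tilde\Theta(\min\{T,(mK)^{1/3}T^{2/3}\})$. For a single arm $\hat a$ recommended after $T$ pulls, the minimax value of $\mathbb E\Delta^{\rm D}_{\hat a}$ is $\tilde\Theta(\min\{1,\sqrt{mK/T}\})$. All statements also hold with ${\rm I}$ in place of ${\rm D}$.

Near-optimal Pareto regret thus comes for free, but no policy is optimal for all three measures. A worst-case fairness regret of $O(\sqrt{mKT})$ already forces linear distance regret.

The polynomial cost of many objectives appears between the second and third gaps of Proposition 1.

**Theorem 5 (The adjustment gap is easy).** Let $s=\lfloor\log_2K\rfloor+1$. There is a policy with
$$\bar R^{\rm A}\le K+1+14s^2\sqrt{KT\Lambda}.$$

Two questions remain open. One is the exact logarithmic factors in the minimax rates. The other concerns the noise. Theorem 2(a,b) uses noise shared across objectives, as does the lower bound of [3], and we do not know the corresponding rates for independent objectives. Theorem 2(c) already uses independent objectives.

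## References

[1] M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: a study. IJCNN, 2013.

[2] M. Xu and D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. ICML, 2023.

[3] C. Guan and M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.

[4] M. Davoodi and S. Maghsudi. Stochastic multi-objective multi-armed bandits: regret definition and algorithm. arXiv:2506.13125, 2025.

[5] R. Steuer and E.-U. Choo. An interactive weighted Tchebycheff procedure for multiple objective programming. Math. Programming, 1983.

[6] C. A. R. Hoare. Algorithm 65: Find. Comm. ACM, 1961.

[7] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.

[8] C. Guan and M. Xu. The role of coordinates in Pareto regret for adversarial multi-objective bandits. arXiv:2609.23092, 2026.

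[9] M. Q. Elahi, M. Kocaoglu and M. Ghasemi. Information-theoretic analysis of multi-objective bandits: Pareto violations & gap-based regret. arXiv:2611.29808, 2026.

[10] P. Auer, C.-K. Chiang, R. Ortner and M. Drugan. Pareto front identification from stochastic bandit feedback. AISTATS, 2016.

[11] C. Kone, E. Kaufmann and L. Richert. Adaptive algorithms for relaxed Pareto set identification. NeurIPS, 2023.

[12] É. Crepon, A. Garivier and W. Koolen. Sequential learning of the Pareto front for multi-objective bandits. AISTATS, 2024.

[13] M. Xu. Balanced sampling in stochastic multi-objective bandits. arXiv:2610.35551, 2026.

[14] R. Busa-Fekete, B. Szörényi, P. Weng and S. Mannor. Multi-objective bandits: optimizing the generalized Gini index. ICML, 2017.

[15] A. Hüyük and C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. Machine Learning, 2021.

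[16] H. Benson. Existence of efficient solutions for vector maximization problems. J. Optim. Theory Appl., 1978.

[17] A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. Math. Oper. Res., 2019.

[18] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

## A Technical Appendices

### A.1 Related Work

**Regret in Multi-objective Bandits.** The conclusion that extra objectives are free is established for Pareto regret in [2, 3, 8], and our results are consistent with it. Davoodi and Maghsudi [4] criticize that measure and introduce the adjustment gap. They obtain a $\tilde O(K^{1/3}T^{2/3})$ bound in a protocol that plays sets of arms and also requires covering the front. Theorem 5 concerns one pull per round, without coverage. Elahi et al. [9] count dominated pulls in a Bayesian model under separation assumptions.

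**Pareto Set Identification.** Exact identification [10, 11, 12] has a cost governed by dominance margins, which can be arbitrarily small. The $\varepsilon$-relaxations in [10, 11] accept arms with small Pareto gap, so they do not control distance to the front.

**Fairness and Priorities.** Xu [13] studies balanced sampling across Pareto-optimal arms, and [14] optimizes a Gini index of the average reward. Our fairness measure is the per-round one of [3]. The exponent $2/3$ is familiar from lexicographic bandits [15], where near-ties in a primary objective are also costly.

**Multi-objective Optimization.** Distance to the front is the quantity behind the usual generational-distance indicator. The improvement gap is a supremum-norm version of Benson's efficiency test [16].

### A.2 Additional Theoretical Results

All lower bounds use one scheme. A base instance has a set $H$ of *anchors* and disjoint *blocks* of at least $q$ other arms each. An *alternative* changes one arm in every block, and each changed arm has $\mathrm{KL}(\text{old}\,\|\,\text{new})\le\gamma$. Let $N_H$ and $N_B$ count the pulls of anchors and of block arms.

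**Lemma 6 (Planting).** For every policy, some alternative satisfies
$$\mathrm{KL}(\mathbb P_{\rm base}\|\mathbb P_{\rm alt})\le\gamma\,\mathbb E_{\rm base}N_B/q.\tag{3}$$
Suppose that block arms have $\Delta^{\rm D}\ge\delta$ in the base instance, anchors have $\Delta^{\rm D}\ge\delta$ in every alternative, and $\mathbb E_{\rm base}[N_H+N_B]\ge3T/4$. Then
$$\bar R^{\rm D}\ge\delta\min\{T/4,\ q/(8\gamma)\}.$$

For the upper bounds, draw the first $T$ rewards of each arm in advance.

**Proposition 7 (Confidence event).** Let $\Omega$ be the event that, for all $a$ and $n\le T$, the average of the first $n$ rewards of $a$ is within $\frac12\sqrt{\Lambda/n}$ of $\mu_a$. Then $\Pr(\Omega^c)\le1/T$.

Thus $\Omega^c$ adds at most 1 to each expected regret. In Lemmas 8–12 we fix a reward table in $\Omega$, so $L_a\preceq\mu_a\preceq U_a$ and $\|U_a-L_a\|\le\omega_a$. Expectations are then over the thresholds only, and counts refer to the run stopped at round $T$.

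**Lemma 8 (Halving).** There is always a live arm. The set $S$ is never empty, the pivot in (c) exists, and (f) at least halves $|S|$.

**Lemma 9 (Large improvements survive).** Suppose $b$ is live at the end of level $\theta$. If $c\in A^\star$ satisfies $\mu_c\succeq\mu_b$ and $\|\mu_c-\mu_b\|>\theta$, then $c$ is live and belongs to $S$.

**Lemma 10 (Progress).** At the end of level $\theta$, every live arm has $\Delta^{\rm I}\le25\theta$.

**Lemma 11 (Cost of a cut).** Condition on the history at a call Cut$(f,\kappa,I)$ made with $n$ live arms. For each fixed current or later level $\theta$, settling this cut at that level takes $O(nm\Lambda/(\kappa\theta|I|))$ Pull calls in expectation, including redraws.

**Lemma 12 (Total size of the cuts).** Let $Q_\theta$ be the sum of $n\theta/|I|$ over the Cut calls in Step 3 at level $\theta$. Then $\mathbb EQ_\theta\le7K$.

Theorem 5 rests on a geometric fact that does not involve the dimension.

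**Lemma 13 (Local upper bounds).** Let $V\subset\mathbb R^d$ have at most $K$ points. Let $x_0\in V$, $\eta>0$, $s=\lfloor\log_2K\rfloor+1$ and $r=s^2\eta$. There are $x,z\in V$ with $x\succeq x_0-r\mathbf1$ such that every $y\in V$ with $y\succeq x-\eta\mathbf1$ satisfies $y\preceq z+r\mathbf1$.

### A.3 Proofs

#### Proof of Proposition 1

(a) Some $b\in A^\star$ has $\mu_b\preceq\mu_a+\Delta_a^{\rm A}\mathbf1$, and some $c$ has $\mu_c\succeq\mu_a+\Delta_a^{\rm P}\mathbf1$. Since $c$ does not dominate $b$, we have $\Delta_a^{\rm P}\le\Delta_a^{\rm A}$. The second inequality is immediate. The third holds because some Pareto-optimal mean is $\succeq\mu_a$. If $a\in A^\star$, then $\Delta_a^{\rm I}=0$. If $\Delta_a^{\rm A}=0$, then $\mu_a\succeq\mu_b$ for some $b\in A^\star$, so $a\in A^\star$.

(b) The improvement gap has both properties. Take any gap with these properties, let $\mu_b\succeq\mu_a$, and put $z=\mu_b^{(j)}-\mu_a^{(j)}$. In the instance $\{\mu_a,\mu_a+ze_j\}$, arm $a$ has gap $z$. Raising the second arm to $\mu_b$ and adding the remaining arms cannot decrease it. Maximize over $b$ and $j$. ∎

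#### Proof of Lemma 6

The divergence between two laws of the history is the sum of the arm divergences, weighted by the expected pulls under the first law [17]. Changing the arm with the fewest expected pulls in each block gives (3).

Suppose the regret bound fails. Then $\mathbb E_{\rm base}N_B<\min\{T/4,q/(8\gamma)\}$. Hence $\mathbb E_{\rm base}N_H\ge T/2$, and the divergence in (3) is at most $1/8$. By Pinsker's inequality the total variation distance is at most $1/4$, so $\mathbb E_{\rm alt}N_H\ge T/4$. This alternative has regret at least $\delta T/4$, a contradiction. ∎

#### Proof of Theorem 2

We use the bound $\mathrm{kl}(\frac12,\frac12+z)=-\frac12\log(1-4z^2)\le\frac83z^2$ for $0\le z\le\frac14$. In (a)–(c), each reward is a function of a variable $Z\sim\mathrm{Bernoulli}(\frac12)$. *Raising* an arm changes this parameter to $\frac12+6\eta$, where $\eta\le1/24$. We may thus take $\gamma=96\eta^2$.

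**(a) The cycle.** Let $\ell=\min\{d,\lfloor K/2\rfloor\}\ge m/3$, let $0<\varepsilon\le1/24$, and put $\eta=\varepsilon/\ell$. Index $\ell$ objectives by $\mathbb Z_\ell$, and let any further objectives copy one of them. For $k\in\mathbb Z_\ell$ set
$$v_k^{(j)}=\eta\big(2+((j-k)\bmod\ell)\big),\qquad\text{so that}\qquad v_{k+1}=v_k-\eta\mathbf1+\varepsilon e_k.$$
Anchor $k$ pays $v_k+\frac Z2\mathbf1$. Split the other arms into $\ell$ blocks, each of size at least $q=K/(4\ell)$. An arm in block $k$ pays
$$v_k-2\eta\mathbf1+\tfrac\varepsilon2e_k+\tfrac Z2\mathbf1.$$
All rewards lie in $[0,1]^d$. Raising an arm adds $3\eta\mathbf1$ to its mean.

An unraised arm of block $k$ is strictly dominated by anchor $k+1$. A raised one strictly dominates anchor $k$. The vectors $v_k$ have equal coordinate sums, so the Pareto set of the base instance is $H$. In an alternative, the Pareto set contains only raised arms.

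Consider the mean of any arm of block $k$, raised or not, minus the mean of any anchor. It has the form $\beta\mathbf1+\frac\varepsilon2n$, where $\beta\in\mathbb R$ and the integer vector $n$ is odd in coordinate $k$ and even elsewhere. If $\ell\ge2$, two of its coordinates differ by at least $\varepsilon/2$, so its norm is at least $\varepsilon/4$. If $\ell=1$, it equals $\pm3\varepsilon/2$.

Lemma 6 therefore applies with $\delta=\varepsilon/4$ and $q/(8\gamma)=K\ell/(3072\varepsilon^2)$. Choose
$$\varepsilon=\tfrac1{56}\min\{1,\sqrt{K\ell/T}\}.\tag{4}$$
Then $q/(8\gamma)\ge T$, and $\bar R^{\rm D}\ge\varepsilon T/16$.

**(b)** Use the base instance of (a) with $\varepsilon=2\Delta$. Each block arm has $\Delta^{\rm I}\ge\varepsilon/2=\Delta$. Put $\pi=\mathbb E_{\rm base}N_H/T$ and $\pi'=\mathbb E_{\rm alt}N_H/T$. All dominated arms have positive Pareto gap. Uniform goodness thus gives $\pi\to1$, and $\pi'=o(T^{\alpha-1})$ for each of the finitely many alternatives and each $\alpha>0$. By data processing [17],
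$$\mathrm{KL}(\mathbb P_{\rm base}\|\mathbb P_{\rm alt})\ge\mathrm{kl}(\pi,\pi')\ge\pi\log(1/\pi')-\log2\ge(1-o(1))\log T.$$
With (3), this gives
$$\liminf_{T\to\infty}\frac{\mathbb ER_T^{\rm D}}{\log T}\ge\frac{\delta q}{\gamma}=\frac{K\ell}{1536\,\varepsilon}.$$

**(c) The chain.** If $\bar R^u>T/96$, the claim follows from (a), since $\min\{T,mK\}\le\sqrt{mKT}$. Otherwise put
$$\rho=4\bar R^u/T\le\tfrac1{24},\qquad r=\min\{d-1,\lfloor(K-1)/2\rfloor\}\ge m/4,\qquad\eta=\rho/r.$$
Define $z_0,\dots,z_{2r}\in[\frac12,1]^r$ by
$$z_n^{(i)}=\tfrac12+\tfrac18\min\{2,(n-2i+2)_+\}+\tfrac n{8r}.$$
These vectors increase strictly in every coordinate, and any two are at distance at least $1/8$.

For $0\le k\le r$, arm $a_k$ pays $((r+1-k)\eta+Z/2,\ z_{2k})$. The anchors are $a_0,\dots,a_{r-1}$. The other $K-r-1$ arms form blocks $0,\dots,r-1$ of size at least $q=K/(6r)$. An arm in block $k$ pays $((r-1-k)\eta+Z/2,\ z_{2k+1})$. Further objectives copy the second one.

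An unraised arm of block $k$ is strictly dominated by $a_{k+1}$. A raised one strictly dominates $a_k$. Both distance conditions of Lemma 6 therefore hold with $\delta=1/8$.

The first coordinate of every mean is its smallest. For either utility, $a_r$ thus has utility gap $r\eta=\rho$ in the base instance, and it is played at most $\bar R^u/\rho=T/4$ times in expectation. Lemma 6 gives
$$\bar R^{\rm D}\ge\tfrac18\min\Big\{\frac T4,\ \frac{Kr}{4608\rho^2}\Big\}.$$

**(d)** By (a) we may assume $d\ge2$. Choose $j$ with $p_j\le1/d$, and put $\sigma=p_j/(1-p_j)\le2/d$. Let $\delta\le1/16$. An arm of type $y\in\{0,\delta,2\delta\}$ pays $y$ in coordinate $j$ and $\frac14-\sigma y+\frac Z2$ in all others, where $Z\sim\mathrm{Bernoulli}(\frac12+2\sigma y)$. Its other coordinates have mean $\frac12$, and its observed reward is $(1-p_j)(\frac14+\frac Z2)$.

Take one anchor of type $\delta$ and one block of $K-1$ arms of type 0. An alternative changes one block arm to type $2\delta$. The proof of Lemma 6 applies to the observed rewards with $\gamma=\frac83(8\delta/d)^2$. Taking $\delta=\frac1{16}\min\{1,d\sqrt{K/T}\}$ proves the claim. ∎

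#### Proof of Proposition 7

Hoeffding's inequality and a union bound give $\Pr(\Omega^c)\le2KdTe^{-\Lambda/2}=1/T$. ∎

#### Proof of Lemma 8

Until the utility cut is installed, a Pareto-optimal maximizer of $u$ is live. The arm attaining $\lambda$ passes the utility cut.

After that, suppose some arm passes all installed cuts. Among such arms choose $b$ with the largest $L_b^{(1)}$. An arm $c$ with $L_c>U_b$ in every coordinate would also pass all cuts, contrary to this choice. The utility cut gives $u(U_b)\ge\lambda-2\rho$. Hence $b$ is live, and $S$ is nonempty in (b).

Every new cut is passed by a member of $S$, whatever its threshold. In (d) this is the pivot, in (e) the arm attaining $y$, and in (f) an arm with score above $5\theta$. By induction, some arm always passes all installed cuts.

Since $h$ is odd, at most $|S|(|S|-1)/2$ ordered pairs have a positive score, so the pivot exists. All members of $S$ have $\omega_b\le\theta$. If $h(L_b-x)\le0$, then $h(U_b-x)\le3\theta$, so $b$ fails the cut in (f). ∎

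This argument uses only that the boxes contain some collection of means. The policy is therefore also well defined outside $\Omega$.

#### Proof of Lemma 9

Every installed cut $(f,\kappa,\tau)$ was settled during level $\theta$. Arm $b$ was live throughout and has failed none of them.

*Case $d\le K$.* At the end of that settlement, $b$ either passed the cut or straddled it with $\omega_b\le w$. In both cases $f(\mu_b)\ge\tau-3w$. Since $\kappa\theta/d=48w$, property (1) gives $f(\mu_c)\ge\tau+45w$.

*Case $d>K$.* No live arm straddles an installed cut, so $f(\mu_c)\ge f(\mu_b)\ge\tau$.

In both cases $c$ fails no installed cut, and the utility cut gives $u(\mu_c)\ge\lambda-2\rho$. Since $c\in A^\star$, no box lies strictly above its box. Thus $c$ is live, and has been live throughout.

It remains to see that $c$ passed each cut by the end of its level-$\theta$ settlement. For $d>K$ this follows from liveness. For $d\le K$, if $c$ still straddled the cut, then $\omega_c\le w$ and $f(L_c)\ge\tau+42w$, a contradiction. So $c$ entered $S$ in (b) and was never removed. ∎

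#### Proof of Lemma 10

Let $b$ be live with $\Delta_b^{\rm I}>\theta$. The maximum defining $\Delta_b^{\rm I}$ is attained at some $c\in A^\star$. By Lemma 9, $c$ is live and belongs to $S$.

*The level ends in (d).* Put $v=\mu_b-x$ and $v'=\mu_c-x\succeq v$. Both arms have had width at most $\theta$ since (a). The test in (d) gives $h(v')\le8\theta$. Since $b$ does not fail the last cut and $g$ is 2-Lipschitz, $g(v')\ge g(v)\ge-3\theta$. Therefore
$$\max_jv'^{(j)}=h(v')-g(v')\le11\theta,\qquad\min_jv^{(j)}=g(v)-\operatorname{avg}(v)\ge-14\theta.$$
Hence $\|v'-v\|\le25\theta$.

*The level ends in (e).* Here $\omega_c\le\theta/d$ when $y$ is set, so $\operatorname{avg}(\mu_c)\le y+\theta/d$. Settling the last cut gives $\operatorname{avg}(\mu_b)\ge\tau-3w\ge y-2\theta/d$. Since $\mu_c\succeq\mu_b$, we obtain $\|\mu_c-\mu_b\|\le d\operatorname{avg}(\mu_c-\mu_b)\le3\theta$. ∎

#### Proof of Lemma 11

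A call Pull$(b)$ in this settlement requires $\omega_b>w$ and $|f(\mu_b)-\tau|\le3\omega_b$. So there are at most
$$\frac{\Lambda}{\max\{w,|f(\mu_b)-\tau|/3\}^2}$$
such calls, and $b$ is one of the $n$ arms that were live when Cut was called. For a uniform threshold, the expectation of this bound is at most
$$\frac\Lambda{|I|}\int_{\mathbb R}\frac{dz}{\max\{w,|z|/3\}^2}=\frac{12\Lambda}{|I|\,w}.$$
If $d\le K$, the first threshold is always kept. Summing over the $n$ arms proves the claim.

If $d>K$, later levels cost nothing, because no live arm straddles an installed cut. At the level of the call, $|I|=\kappa\theta=48Kw$. A draw is discarded only if some arm has $|f(\mu_b)-\tau|\le3w$. This has conditional probability at most $6Kw/|I|=1/8$. The expected number of draws is therefore below 2, and the bound above holds conditionally for each draw. ∎

#### Proof of Lemma 12

If $d>K$, all live arms belong to $S$ and every interval has length $\theta$. Lemma 8 gives $Q_\theta\le2K$.

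Let $d\le K$. Consider all cuts drawn up to the end of level $\theta$. Let $M_\theta$ count the pairs consisting of such a cut and an arm $b$, live when the cut was drawn, with $|f(\mu_b)-\tau|\le\kappa\theta/(16d)$. Given the history at the draw, each pair qualifies with probability at most $\kappa\theta/(8d|I|)$. Treating the utility cut separately,
$$\mathbb EM_\theta\le\frac1{8d}\Big(K+\sum_{\theta'\ge\theta}\frac\theta{\theta'}\,\mathbb EQ_{\theta'}\Big).$$

Consider a Cut call in Step 3 at level $\theta$. A live arm outside $S$ straddled some cut at the end of that cut's level-$\theta$ settlement. It then had $\omega_b\le w$, so it is counted in $M_\theta$. Hence $n\le|S|+M_\theta$.

Step (f) requires $|S|>K/d$. It therefore runs at most $\lceil\log_2d\rceil\le d$ times, and the sizes of $S$ at those times sum to at most $2K$. The closing cut contributes at most $K+M_\theta$ in (d), or $d(K/d+M_\theta)$ in (e). Thus $Q_\theta\le3K+2dM_\theta$, and
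$$\mathbb EQ_\theta\le\frac{13K}4+\frac14\mathbb EQ_\theta+\frac14\sum_{\theta'>\theta}\frac\theta{\theta'}\,\mathbb EQ_{\theta'}.$$
By induction on the level, the last sum is at most $7K$. Since $Q_\theta$ is bounded, $\mathbb EQ_\theta\le20K/3\le7K$. ∎

#### Proof of Theorem 3

Fix a reward table in $\Omega$. After the first $K$ rounds, only live arms are played.

**Improvement regret.** Rounding down, we may assume that $\varepsilon$ is a power of $\frac12$. Step 1 lasts at most $K+2K\Lambda/\rho^2$ rounds.

By Lemma 10, every arm played at level $\theta$ has $\Delta^{\rm I}\le50\theta$, which is trivial for $\theta=1$. A Pull call at that level thus costs at most $100\theta$. Outside settlements, (a) makes at most $K\Lambda/\theta^2$ calls, and (e) makes at most $(K/d)\Lambda d^2/\theta^2=mK\Lambda/\theta^2$. By Lemmas 11 and 12, the expected number of calls in the settlements of level $\theta$ is
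$$O\Big(\frac{m\Lambda}\theta\Big(\frac K{\rho^2}+\sum_{\theta'\ge\theta}\frac{\mathbb EQ_{\theta'}}{\theta'}\Big)\Big)=O\Big(\frac{mK\Lambda}\theta\Big(\frac1{\rho^2}+\frac1\theta\Big)\Big).$$
Level $\theta$ therefore contributes $O(mK\Lambda(\rho^{-2}+\theta^{-1}))$. Summing over $\theta\ge\varepsilon$ gives the last two terms of (2).

After level $\varepsilon$, each round costs at most $25\varepsilon$, and it costs nothing if $25\varepsilon<\Delta$. For the final display of the theorem, take $\varepsilon=\Delta/26$ or $\varepsilon=\sqrt{mK\Lambda/T}$. If the latter exceeds 1, use $R_T^{\rm I}\le T$.

**Balanced sampling.** Let $b$ be live before round $t>K$. The second play of each earlier Pull call went to an arm whose count was between 1 and the current $N_b$. There were at most $KN_b$ such plays, so $t\le K+2KN_b+2\le4KN_b$. Every live arm thus has $\omega_b\le\bar\omega_t:=2\sqrt{K\Lambda/t}$, and $\sum_t\bar\omega_t\le4\sqrt{KT\Lambda}$.

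**Pareto regret.** Suppose a live arm $b$ has $\Delta_b^{\rm P}>2\bar\omega_t$. Choose $c\in A^\star$ with $\mu_c\succeq\mu_b+\Delta_b^{\rm P}\mathbf1$. Then $U_c\succeq\mu_c\succeq U_b$, so $c$ is live and $\omega_c\le\bar\omega_t$. It follows that $L_c>U_b$ in every coordinate, contradicting the liveness of $b$. Hence $R_T^{\rm P}\le K+8\sqrt{KT\Lambda}$.

**Utility regret.** A Pareto-optimal maximizer $a^\star$ of $u$ is live throughout Step 1, where $\lambda\ge u(\mu_{a^\star})-\omega_{a^\star}$. Every live $b$ has $u(\mu_b)\ge\lambda-2\rho-\omega_b$. Its utility gap is therefore at most $2\rho+2\bar\omega_t$ during Step 1 and at most $4\rho$ afterwards. Summing over rounds and adding the contribution of $\Omega^c$ completes the proof. ∎

#### Proof of Corollary 4

Scalar Bernoulli bandits have minimax regret at least $\sqrt{KT}/20$ for $T\ge K$ [18]. Duplicating their reward across objectives gives the conditions on $P$ and $U$. Theorem 2(a,c) gives the condition on $F$.

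For sufficiency, apply Theorem 3 with $\rho=U/T$ and $\varepsilon=\min\{1,\sqrt{mK/T}\}$, together with $R_T^{\rm D}\le R_T^{\rm I}\le T$. Balancing $U$ against $mKT^2/U^2$ gives the joint rate.

For the recommendation, output the arm played in a uniformly random round of Algorithm 1 with $\rho=1$. Conversely, take the cycle with $\varepsilon$ as in (4). By (3), some alternative is within total variation distance $1/4$ of the base instance. Hence $\mathbb P_{\rm base}(\hat a\notin H)+\mathbb P_{\rm alt}(\hat a\in H)\ge3/4$, and one of the two instances has $\mathbb E\Delta_{\hat a}^{\rm D}\ge3\varepsilon/32$. ∎

#### Proof of Lemma 13

Suppose the claim fails. We construct points $x_0,\dots,x_{s^2}\in V$ with $x_{i+1}\succeq x_i-\eta\mathbf1$. The sets
$$V_i=\{z\in V:\ z\succeq x_i-(r-i\eta)\mathbf1\}$$
are then decreasing, and $x_i\in V_i$. Given $x_i$ and any $z\in V$, the failure of the claim provides a valid next point with $x_{i+1}\not\preceq z+r\mathbf1$. One step can therefore exclude any chosen $z$ from all later sets.

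We show that $s$ steps can halve $|V_i|$. The set $V_{i+s}$ is determined by $x_{i+s}$, so it is one of at most $K$ sets. Call such a set *large* if it contains more than half of $V_i$. By averaging, for any nonempty family of large sets, some point of $V_i$ lies in more than half of them. Greedy selection thus gives at most $s$ points that together meet every large set.

Exclude these points in the next $s$ steps, staying in place in any spare step. Then $V_{i+s}$ is not large, so $|V_{i+s}|\le|V_i|/2$. After $s$ repetitions, $|V_{s^2}|\le K2^{-s}<1$. This contradicts $x_{s^2}\in V_{s^2}$. ∎

#### Proof of Theorem 5

Use the boxes of Section 3. Play each arm once and set $a=1$. For $\eta=1,\frac12,\frac14,\dots$, put $r=s^2\eta$ and do the following.

1. Play $a$ until $\omega_a\le\eta$.
2. While some $b$ has $\omega_b>\eta$ and $U_b\succeq L_a-r\mathbf1$, play $b$.
3. Apply Lemma 13 to $V=\{L_b:\omega_b\le\eta\}$ with $x_0=L_a$, finding $x,z$ by checking all pairs. Replace $a$ by an arm $a'$ with $L_{a'}=z$.

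Work on $\Omega$. Some $c\in A^\star$ has $\mu_c\succeq x$. Then $U_c\succeq L_a-r\mathbf1$, so the second step ensures $\omega_c\le\eta$. Hence $L_c\in V$ and $L_c\succeq x-\eta\mathbf1$. Lemma 13 gives
$$\mu_c\preceq L_c+\eta\mathbf1\preceq\mu_{a'}+(r+\eta)\mathbf1,$$
so $\Delta^{\rm A}_{a'}\le2s^2\eta$. Each level therefore starts with $\Delta_a^{\rm A}\le4s^2\eta$, which is trivial for $\eta=1$.

An arm $b$ played in the second step has $\mu_b\succeq\mu_a-(\eta+r+\omega_b)\mathbf1$. Hence $\Delta_b^{\rm A}\le\Delta_a^{\rm A}+\eta+r+\omega_b\le7s^2\omega_b$. The same final bound holds for the plays of $a$ in the first step.

The widths of the arms played after round $K$ sum to at most $\sum_b2\sqrt{\Lambda N_b}\le2\sqrt{KT\Lambda}$. Adding the first $K$ rounds and the contribution of $\Omega^c$ proves the theorem. ∎
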